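# Non-Convex Consensus ALADIN Solves a Hidden Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus ALADIN (C-ALADIN) with constant matrices converges linearly for smooth strongly convex costs, but its first-order variant has been reported to diverge on a non-convex benchmark. We determine what the method computes when the local costs $f_i:\mathbb R^n\to\mathbb R$ are non-convex. Each iteration is a proximal gradient step for a different problem: minimize $\sum_i f_i(z+d_i)+f_i(z-d_i)$ under a linear resource constraint on the displacements $d_i$. If the curvatures lie in $[-\ell,L]$, the iterates become stationary for this problem whenever the penalty exceeds $\max\{\ell,\sqrt{\ell L}\}$, and this threshold is sharp. Consequently, a nondegenerate local minimizer can be stabilized by some choice of the matrices if and only if the local Hessians have at most $n$ non-positive eigenvalues in total, regardless of the number of agents. Moreover, the coordinator's variable can converge to a non-stationary point even when the total cost is strongly convex. We also treat quantized decentralized communication and prove that the reported failure is typical for the benchmark.

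## I. Introduction

Many problems in power systems, predictive control and federated learning ask a network of agents to minimize a sum of private costs. Two couplings are standard: (i) consensus, where all local variables must agree, and (ii) resource allocation, where they may differ but share a linear budget. The Augmented Lagrangian Alternating Direction Inexact Newton (ALADIN) method [2] was designed for the second class. C-ALADIN [1], [3] adapts it to the first.

Du, Wang, Johansson and Rikos [1] prove that C-ALADIN with constant matrices converges globally and linearly for smooth strongly convex costs. They also report that their first-order variants diverge on a non-convex sensor problem [1, Sec. VII-B]. We ask what the iterates do instead. It turns out that they solve a problem of the other class, and that their agreement in the strongly convex case is a consequence of Jensen's inequality.

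### A. Literature Review

C-ALADIN with constant matrices is a preconditioned Peaceman–Rachford splitting [4]. Its first-order variant coincides with FedSplit [5]. The global results in [1], [3], [6] assume convexity. The local result [1, Theorem 1] requires *every* local Hessian to be positive definite. For convex problems, time averages of the Peaceman–Rachford iterates converge to a solution even when the iterates do not [7].

The closest non-convex results are those of Li, Liu and Pong [8] and of Themelis and Patrinos [9]. For the undamped splitting, both require the smooth term to be strongly convex, which here means that every $f_i$ is. It is shown in [9] that this hypothesis cannot be dropped from a general convergence guarantee. Other problems are handled by changing the iteration, through a quadratic shift [8] or through damping [9]. Individual two-cycles appear as counterexamples in [8] and, for ADMM, in [10].

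Three questions therefore remain:

1. What does the unmodified iteration do when it does not converge?
2. Which minimizers of a non-convex problem does it find?
3. When can a better choice of the matrices restore convergence?

Several of our tools are borrowed. Marcus and Westervelt [11] showed that symmetric neural networks with parallel updates have attractors of period at most two, and their two-step energy function motivated ours. Their argument rests on a monotone activation, which corresponds here to penalties above $L$. Recursion (8) below has the form of alternating linearization [12], and a version of inequality (1) is also used in [9]. We follow [13] for convergence of whole sequences and [14] for avoidance of unstable points.

### B. Main Contributions

- **The hidden problem.** We identify a resource allocation problem whose KKT points are exactly the orbits of period one or two (Lemma 1).
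- **Global behavior without convexity.** Above a sharp penalty threshold, every trajectory becomes stationary for that problem (Theorem 1). For almost every initialization, limits also satisfy its second-order conditions (Theorem 2).
- **An exact stability test.** Above the same threshold, a consensus point is stable exactly when it satisfies the second-order sufficient condition of the hidden problem (Theorem 3).
- **A curvature budget.** Stabilizing matrices exist exactly when the network has at most $n$ non-positive Hessian eigenvalues. Within this budget we obtain global linear convergence with up to $n$ non-convex agents (Theorem 4).
- **Quantized decentralized operation.** The decentralized variant solves the same hidden problem, up to a residual proportional to the quantization level (Theorem 5).

**Paper Organization.** Sections II and III give the preliminaries and the two problems, which Section IV connects. Sections V and VI treat the centralized and decentralized algorithms. Section VII works out two examples, and Section VIII concludes. Longer proofs are in the appendices.

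## II. Notation and Preliminaries

**Notation.** There are $N\ge2$ agents. We stack $x=(x_1,\dots,x_N)$ and write $Ez=(z,\dots,z)$, $F(x)=\sum_i f_i(x_i)$ and $f=\sum_i f_i$. Iterations are indexed by $[k]$, and $\|v\|_B^2=v^\top Bv$. Eigenvalues are counted with multiplicity.

**Curvature Bounds.** Let $\ell\ge0$ and $L>0$. A $C^1$ function $h$ has *curvature in $[-\ell,L]$* if $h+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-h$ are convex. For $s=b-a$ and $y=\nabla h(b)-\nabla h(a)$, such a function satisfies

$$
\Big|h(b)-h(a)-\tfrac12\big(\nabla h(a)+\nabla h(b)\big)^\top s\Big|\le\frac{q(s,y)}{2(L+\ell)},\qquad q(s,y)=(y+\ell s)^\top(Ls-y).\tag{1}
$$

Indeed, $\hat h=h+\frac\ell2\|\cdot\|^2$ is convex and $(L+\ell)$-smooth. By [15, Theorem 2.1.5],

$$\hat h(b)-\hat h(a)-\nabla\hat h(a)^\top s\ge\frac{\|y+\ell s\|^2}{2(L+\ell)}.$$

Subtracting $\frac12(y+\ell s)^\top s$ gives one side of (1), and exchanging $a$ and $b$ gives the other.

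**Łojasiewicz Property.** A $C^1$ function $h$ has this property if, near each point $\bar w$, there are $c>0$ and $\kappa\in[\frac12,1)$ with $|h(w)-h(\bar w)|^\kappa\le c\|\nabla h(w)\|$. Real analytic functions have it (see [13]). Strongly convex functions have it with $\kappa=\frac12$.

## III. Problem Formulation

The agents intend to solve

$$
\textbf{P1:}\qquad\min_{x,z}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_i=z\ \text{ for all } i.\tag{2}
$$

Given constant symmetric matrices $B_i\succ0$ and an initialization $(z^{[0]},\lambda^{[0]})$, C-ALADIN [1, Eq. (14)] performs

$$
\begin{aligned}
x_i^{[k+1]}&=\arg\min_{x_i}\ f_i(x_i)+(\lambda_i^{[k]})^\top x_i+\tfrac12\|x_i-z^{[k]}\|_{B_i}^2,\\
g_i^{[k+1]}&=B_i(z^{[k]}-x_i^{[k+1]})-\lambda_i^{[k]},\\
z^{[k+1]}&=\Big(\sum_iB_i\Big)^{-1}\sum_i\big(B_ix_i^{[k+1]}-g_i^{[k+1]}\big),\\
\lambda_i^{[k+1]}&=B_i(x_i^{[k+1]}-z^{[k+1]})-g_i^{[k+1]}.
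\end{aligned}\tag{3}
$$

Let $B=\operatorname{diag}(B_1,\dots,B_N)$, and let $\rho$ be its smallest eigenvalue. *First-order C-ALADIN* [1, Eq. (12)] is the case $B_i=\rho I$.

We will show that (3) is an algorithm for

$$
\textbf{P2:}\qquad\min_{z,d}\ \sum_{i=1}^N\big(f_i(z+d_i)+f_i(z-d_i)\big)\quad\text{s.t.}\quad\sum_{i=1}^NB_id_i=0.\tag{4}
$$

For fixed $z$, this is a resource allocation problem in the displacements $d_i$. For first-order C-ALADIN, it does not depend on $\rho$.

### Operational Assumption

**Assumption 1 (Well-Posed Local Problems).** *Each $f_i$ is $C^1$, each $f_i+\frac\ell2\|\cdot\|^2$ is convex, and $\rho>\ell\ge0$.*

This makes the local problems in (3) strongly convex. Further assumptions are introduced where they are needed.

## IV. From C-ALADIN to Resource Allocation

Let $\mathcal D=\{d:\sum_iB_id_i=0\}$, a subspace of codimension $n$. Every $x$ is uniquely of the form $Ez+d$ with $d\in\mathcal D$. Define

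$$
R(Ez+d)=Ez-d,\qquad\Phi(x)=F(x)+F(Rx).\tag{5}
$$

Then P2 is the unconstrained minimization of $\Phi$, and its KKT points are the critical points of $\Phi$. Note that $\Phi\circ R=\Phi$ and $\Phi(Ez)=2f(z)$.

The first two lines of (3) give $g^{[k+1]}=\nabla F(x^{[k+1]})$ and

$$
x^{[k+1]}+B^{-1}\nabla F(x^{[k+1]})=Ez^{[k]}-B^{-1}\lambda^{[k]}.\tag{6}
$$

For $k\ge1$, put $v=x^{[k]}-B^{-1}g^{[k]}$. The last two lines of (3) say that $B^{-1}\lambda^{[k]}=v-Ez^{[k]}\in\mathcal D$. Hence

$$
x^{[k+1]}+B^{-1}\nabla F(x^{[k+1]})=R\big(x^{[k]}-B^{-1}\nabla F(x^{[k]})\big).\tag{7}
$$

Under Assumption 1, this defines a continuous map $T:x^{[k]}\mapsto x^{[k+1]}$.

Most proofs use the *normalized coordinates* $B^{1/2}x$. In these coordinates $B=I$, the matrix $R$ is symmetric and orthogonal, and curvature bounds $\ell,L$ become $\ell/\rho,L/\rho$.

**Lemma 1 (The Hidden Problem).** *Let Assumption 1 hold. Put $w_k=R^kx^{[k]}$ and $F_k=F\circ R^k$, so that $F_k+F_{k+1}=\Phi$. For $k\ge1$, the iteration is the proximal gradient step*

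$$
w_{k+1}=\arg\min_w\ F_{k+1}(w)+\nabla F_k(w_k)^\top w+\tfrac12\|w-w_k\|_B^2.\tag{8}
$$

*Moreover, $T^2x=x$ if and only if $\nabla\Phi(x)=0$, and in that case $Tx=Rx$.*

**Proof:** Use normalized coordinates and let $p_k=\nabla F_k(w_k)=R^k\nabla F(x^{[k]})$. Multiplying (7) by $R^{k+1}$ gives

$$
w_{k+1}=w_k-r_k,\qquad r_k:=p_k+p_{k+1}.\tag{9}
$$

This is the optimality condition of the strongly convex problem (8).

If $\nabla\Phi(w_k)=0$, then $w_k$ solves (8), so $w_k=w_{k+1}=w_{k+2}$. Conversely, if $w_{k+2}=w_k$, then $p_{k+2}=p_k$ and $r_{k+1}=r_k$. Thus $0=w_{k+2}-w_k=-2r_k$, which gives $w_{k+1}=w_k$ and $\nabla\Phi(w_k)=r_k=0$. ∎

## V. Centralized C-ALADIN

### A. Global Convergence Analysis

**Assumption 2 (Smoothness).** *Each $f_i$ has curvature in $[-\ell,L]$, and $\Phi$ is bounded below.*

The second requirement holds whenever the $f_i$ are bounded below. We measure progress by the residual

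$$
\mathcal R_k=\|\nabla\Phi(x^{[k]})\|^2+\|x^{[k+1]}-Rx^{[k]}\|^2.
$$

**Theorem 1 (Global Convergence for P2).** *Let Assumption 2 hold and let*

$$
\rho>\max\{\ell,\sqrt{\ell L}\}.\tag{10}
$$

*For every initialization of (3):*

*(a) $\sum_{k\ge1}\mathcal R_k<\infty$.*

*(b) If $\Phi$ is coercive and has the Łojasiewicz property, there is a KKT point $(z,d)$ of P2 with*

$$
x_i^{[2k]}\to z+d_i,\qquad x_i^{[2k+1]}\to z-d_i.\tag{11}
$$

*(c) If $\Phi$ is strongly convex, every $x_i^{[k]}$ converges linearly to the solution of P1.*

*Conversely, whenever $\ell<\rho\le\sqrt{\ell L}$, there are costs satisfying Assumption 2, with $\Phi$ strongly convex, for which every non-constant orbit of first-order C-ALADIN has period four.*

**Proof:** See Appendix I. ∎

Part (b) applies, for example, to coercive analytic costs. The examples in Section VII are quartic and have no global bound $L$, so we also record the following variant.

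**Proposition 1 (Polynomial Costs).** *Let the $f_i$ be coercive polynomials with $\nabla^2f_i\succeq-\ell I$. For every bounded set of initializations there is a $\rho_0$ such that, for all $\rho\ge\rho_0$, first-order C-ALADIN started in that set satisfies (11) for some KKT point of P2.*

**Proof:** See Appendix I. ∎

**Remark 1 (When P2 Is Harmless).** For convex costs, every KKT point of P2 is optimal, and Jensen's inequality shows that its center $z$ solves P1. For $N=2$ and $B_i=\rho I$, the matrix $R$ swaps the agents and $\Phi(x)=f(x_1)+f(x_2)$. Theorem 1 then gives $\nabla f(x_i^{[k]})\to0$ without any convexity. Section VII-A shows that this fails for three agents.

### B. Second-Order Properties of the Limit

Every stationary point of P1 is a KKT point of P2 with $d=0$. To see whether such points are reached, we need a genericity assumption.

**Assumption 3 (Nondegeneracy).** *Each $f_i$ is $C^2$, and $B_i-\nabla^2f_i(\xi)$ is invertible for almost every $\xi$.*

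For $B_i=\rho I$, this excludes at most countably many values of $\rho$, because the level sets of each ordered eigenvalue of $\nabla^2f_i$ are disjoint.

**Theorem 2 (Second-Order Stationarity for P2).** *Let Assumptions 1 and 3 hold. For almost every initialization, the following is true. If $x^{[2k]}$ converges to $x=Ez+d$ with $d\in\mathcal D$, then $\nabla\Phi(x)=0$ and $\nabla^2\Phi(x)\succeq0$. In particular, the $N$ matrices*

$$\nabla^2f_i(z+d_i)+\nabla^2f_i(z-d_i)$$

*have at most $n$ negative eigenvalues in total. The same holds for almost every initialization with $\sum_i\lambda_i^{[0]}=0$.*

**Proof:** See Appendix II. ∎

Thus, among the agents whose cost has negative curvature at the center $z$, at most $n$ come to rest. All the others oscillate forever.

### C. Local Convergence Analysis

Let the costs be $C^2$, let $\nabla f(z^*)=0$, and put $H_i=\nabla^2f_i(z^*)$ and $H=\operatorname{diag}(H_1,\dots,H_N)$. The linearization of (7) at $Ez^*$ is

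$$
J=(I+B^{-1}H)^{-1}R\,(I-B^{-1}H).\tag{12}
$$

We call $z^*$ *stable* if $B+H\succ0$ and $J$ has spectral radius below one. Stability gives local linear convergence when each agent selects the local minimizer near $z^*$, which is automatic under Assumption 1.

**Theorem 3 (Exact Stability Test).** *If $z^*$ is stable, then*

$$
\sum_iH_i\succ0,\tag{13a}
$$

$$
\sum_id_i^\top H_id_i>0\quad\text{for all }d\ne0\text{ with }\sum_iB_id_i=0.\tag{13b}
$$

*Conversely, (13) implies stability if $-\ell I\preceq H_i\preceq LI$ and (10) holds.*

**Proof:** See Appendix III. ∎

Condition (13a) is the second-order sufficient condition of the consensus problem, and (13b) is that of a resource allocation problem. For first-order C-ALADIN, (13b) forces $H_i+H_j\succ0$ for all $i\ne j$ and therefore implies (13a). The resource allocation condition alone decides stability.

**Remark 2 (Adding Convex Agents Can Destabilize).** Let $n=1$ and $B_i=\rho$. Suppose one agent has curvature $-h<0$ and the others have curvature $\mu>0$. Then $z^*$ is a strict local minimizer whenever $h<(N-1)\mu$, but (13b) requires $h<\mu/(N-1)$.

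### D. Choice of the Matrices

Increasing a scalar penalty does not change (13b), but general matrices $B_i$ rotate the subspace $\mathcal D$. The next theorem determines how much this freedom can achieve.

**Theorem 4 (Curvature Budget).** *Let $H_1,\dots,H_N$ be symmetric $n\times n$ matrices with $\sum_iH_i\succ0$. Let $\nu_i$ be the number of non-positive eigenvalues of $H_i$. The following are equivalent:*

*(a) $\sum_i\nu_i\le n$.*

*(b) There are matrices $B_i\succ0$ for which a stationary point with local Hessians $H_i$ is stable.*

*(c) For every $L\ge\max_i\|H_i\|$, there are matrices $B_i\succ0$ with $B_i+H_i\succ0$ such that (3) converges globally and linearly to the solution of P1 for all $C^2$ costs satisfying $H_i\preceq\nabla^2f_i\preceq LI$ everywhere.*

*In (b) and (c), each $B_i$ can be taken to be a multiple of the identity plus a matrix of rank $\nu_i$.*

**Proof:** See Appendix III. ∎

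The budget depends neither on the number of agents nor on the size of the eigenvalues. Subject to (13a), any $n$ negative eigenvalues can be accommodated, however large. No choice of matrices accommodates $n+1$ of them, however small.

## VI. Quantized Decentralized C-ALADIN

The decentralized variant [1, Eq. (27)] takes $B_i=\rho I$ and replaces the average in (3) by a finite-time quantized averaging protocol on a strongly connected digraph. Agent $i$ obtains an estimate $\hat z_i^{[k]}$ and uses it in its dual update and in its next local step. We need only the error bound of [1, Lemma 2]: for quantization level $\Delta$,

$$
\Big\|\hat z_i^{[k]}-\frac1N\sum_j\big(x_j^{[k]}-g_j^{[k]}/\rho\big)\Big\|\le2\sqrt n\,\Delta.\tag{14}
$$

**Theorem 5 (Convergence under Quantization).** *Let Assumption 2, (10) and (14) hold. Then, for all $K\ge1$,*

$$
\frac1K\sum_{k=1}^K\mathcal R_k\le\frac{C_1}K+C_2Nn\Delta^2.\tag{15}
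$$

*Here $C_1$ is determined by the problem data and the first two iterates, and $C_2$ depends only on $\rho$, $\ell$ and $L$.*

**Proof:** See Appendix IV. ∎

The result requires neither bounded iterates nor bounded gradients.

## VII. Examples

Both examples concern first-order C-ALADIN and are treated analytically.

### A. Convergence to a Wrong Point

Take $N=3$, $n=1$ and

$$
f_1(x)=f_2(x)=\tfrac14x^4-\tfrac12x^2,\qquad f_3(x)=3x^2-\tfrac94x.
$$

The total cost $f(z)=\frac12z^4+2z^2-\frac94z$ is strongly convex, with minimizer $z^*=\frac12$. Eliminating $d_3$ gives

$$
\tfrac12\Phi=f(z)+\sum_{i=1}^2\Big(\tfrac12(3z^2-1)d_i^2+\tfrac14d_i^4\Big)+3(d_1+d_2)^2.
$$

Adding the stationarity conditions for $d_1$ and $d_2$ yields

$$(d_1+d_2)(3z^2+11+d_1^2-d_1d_2+d_2^2)=0,$$

so $d_2=-d_1$. There are two cases.

- If $d_1=0$, then $z=\frac12$. Since $3z^2-1<0$, the Hessian of $\Phi$ is negative along $d=(1,-1,0)$.
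- Otherwise $d_1^2=1-3z^2$, and stationarity in $z$ reads $(4z-1)(16z^2+4z-9)=0$. The second factor is negative when $3z^2\le1$. Hence $z=\frac14$ and $d_1=\pm\frac{\sqrt{13}}4$.

Fix a bounded set of initializations and any sufficiently large $\rho$. By Proposition 1 and Theorem 2, almost every trajectory approaches the cycle of the second case. At both points of that cycle, $\sum_if_i'(x_i)=f'(z)+6zd_1^2=0$. The third line of (3) therefore gives

$$
z^{[k]}\to\tfrac14,\qquad\text{although}\qquad f'(\tfrac14)=-\tfrac{39}{32}.
$$

A stopping rule that monitors only $z^{[k]}$ accepts this wrong answer. The error does not decrease with $\rho$. In contrast with the convex case [7], time averaging does not help either: the averages of all $x_i^{[k]}$ also tend to $\frac14$.

### B. The Sensor Benchmark

The non-convex example of [1] has $N=20$ agents, variables $x=(x^\alpha,x^\beta)\in\mathbb R^{10}\times\mathbb R^{10}$, and

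$$
f_i(x)=\tfrac12\|x^\alpha-\zeta_i^\alpha\|^2+\tfrac12\|x^\beta-\zeta_i^\beta\|^2+\sum_{j=1}^{10}\big((x^\alpha[j]-x^\beta[j])^2-\zeta_i^\sigma[j]\big)^2.
$$

We take all data entries to be independent standard Gaussians.

**Proposition 2 (Failure on the Benchmark).** *With probability at least $1-3^{-10}$ over the data, the following holds. For every $\rho$ satisfying Assumption 1 and almost every initialization, $x^{[k]}$ does not converge.*

**Proof:** Fix a coordinate $j$. Let $m$ and $e$ be the averages over the agents of $\zeta_i^\sigma[j]$ and of $\zeta_i^\alpha[j]-\zeta_i^\beta[j]$. At any stationary point $z$ of $f$, the difference $t=z^\alpha[j]-z^\beta[j]$ satisfies

$$8t^3+(1-8m)t=e.$$

The $j$-th $2\times2$ block of $\nabla^2f_i$ has eigenvalue $1$ along $(1,1)$ and eigenvalue $1+24t^2-8\zeta_i^\sigma[j]$ along $(1,-1)$.

Consider the event that $m\le\frac14$, that $|e|\le\frac12$, and that $\zeta_i^\sigma[j]>\frac78$ for at least two agents. On this event $8|t|^3-|t|\le\frac12$, so $|t|\le\frac12$. Both agents then have negative curvature along $(1,-1)$. Displacing them in opposite directions shows that $\nabla^2\Phi(Ez)\not\succeq0$ at every stationary point $z$.

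We have $m\sim\mathcal N(0,\frac1{20})$ and $e\sim\mathcal N(0,\frac1{10})$, and a standard Gaussian exceeds $\frac78$ with probability above $0.19$. The three requirements therefore fail with probabilities below $0.132$, $0.114$ and $0.085$, whose sum is below $\frac13$. The ten coordinates are independent, so the event occurs for some $j$ with probability at least $1-3^{-10}$.

On this event Assumption 1 forces $\rho>6$, and the eigenvalue formulas give Assumption 3. By Lemma 1, a limit of $x^{[k]}$ would have the form $Ez$ with $\nabla f(z)=0$. Theorem 2 excludes such limits for almost every initialization. ∎

For large $\rho$, Proposition 1 shows that these trajectories stay bounded and approach two-cycles with $d\ne0$.

## VIII. Conclusion

C-ALADIN with constant matrices is an optimization method for P2. This determines its global behavior on smooth non-convex problems, gives an exact stability test, and shows that the whole network can accommodate exactly $n$ directions of non-positive curvature. Outside the convex setting, convergence of the coordinator's variable is not a certificate of stationarity, so the disagreement between agents must also be monitored. Our results do not cover the BFGS variant of [1], whose coordination matrices vary in time and differ from those in the local problems.

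## Appendix I. Proofs of Theorem 1 and Proposition 1

Use normalized coordinates, and write $\ell,L$ for the normalized bounds. Replacing $L$ by $\max\{L,1\}$, we may assume by (10) that

$$0\le\ell<1\le L,\qquad\ell L<1.$$

Each $F_k$ has curvature in $[-\ell,L]$, so its gradient is $L$-Lipschitz. With $p_k$ and $r_k$ as in (9), define

$$
\sigma=\frac{1-\ell L}{2(1+\ell L)},\qquad\theta=\frac{L-\ell}{2(1+\ell L)},\qquad a_k=\|p_{k+1}\|^2-\|p_k\|^2,
$$

and the energy

$$
W_k=F_k(w_k)+F_{k+1}(w_{k+1})+\tfrac12a_k+\theta\|r_k\|^2.\tag{16}
$$

**Step 1: The energy decreases.** Apply (1) to $F_k=F_{k+2}$ between $w_k$ and $w_{k+2}$. The increments are

$$s_k=-(r_k+r_{k+1}),\qquad y_k=r_{k+1}-r_k.$$

By (1), $q(s_k,y_k)\ge0$. Also $(L+\ell)-(1+\ell L)=(L-1)(1-\ell)\ge0$. Hence

$$
F_k(w_{k+2})-F_k(w_k)\le\tfrac12(p_k+p_{k+2})^\top s_k+\frac{q(s_k,y_k)}{2(1+\ell L)}.\tag{17}
$$

Expanding the two terms gives

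$$
\begin{aligned}
\tfrac12(p_k+p_{k+2})^\top s_k&=-r_k^\top r_{k+1}-\tfrac12(a_{k+1}-a_k),\\
\frac{q(s_k,y_k)}{2(1+\ell L)}&=r_k^\top r_{k+1}-\sigma\big(\|r_k\|^2+\|r_{k+1}\|^2\big)+\theta\big(\|r_k\|^2-\|r_{k+1}\|^2\big).
\end{aligned}
$$

The cross terms cancel, and we obtain

$$
W_{k+1}\le W_k-\sigma\big(\|r_k\|^2+\|r_{k+1}\|^2\big).\tag{18}
$$

**Step 2: The energy is bounded below.** Note that

$$
p_k^\top r_k=\tfrac12(\|r_k\|^2-a_k),\qquad p_{k+1}^\top r_k=\tfrac12(\|r_k\|^2+a_k).\tag{19}
$$

Put $t=\frac{L-1}{2L}$ and $\bar w_k=w_{k+1}+tr_k=w_k+(t-1)r_k$. Add the quadratic upper bounds for $F_k$ around $w_k$ and for $F_{k+1}$ around $w_{k+1}$. By (19),

$$
\Phi(\bar w_k)\le F_k(w_k)+F_{k+1}(w_{k+1})+\tfrac12a_k+\frac{L^2-1}{4L}\|r_k\|^2.
$$

Since $\theta-\frac{L^2-1}{4L}=\sigma\frac{L^2+1}{2L}\ge\sigma$, it follows that

$$
W_k\ge\Phi(\bar w_k)+\sigma\|r_k\|^2\ge\inf\Phi.\tag{20}
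$$

Thus $W_k$ decreases to a finite limit $W_\infty$, and $\sum_k\|r_k\|^2<\infty$. Furthermore,

$$
\|x^{[k+1]}-Rx^{[k]}\|=\|r_k\|,\qquad\|\nabla\Phi(x^{[k]})\|=\|\nabla\Phi(w_k)\|\le(1+L)\|r_k\|.\tag{21}
$$

This proves (a).

**Step 3: The iterates converge.** By (19) and $w_k=w_{k+1}+r_k$,

$$
W_k-\Phi(w_k)=(\theta-\tfrac12)\|r_k\|^2-\big[F_{k+1}(w_k)-F_{k+1}(w_{k+1})-p_{k+1}^\top r_k\big].
$$

Because $0<\theta\le L/2$ and $L\ge1$, this gives

$$
|W_k-\Phi(w_k)|\le L\|r_k\|^2.\tag{22}
$$

Hence $\Phi(w_k)\to W_\infty$. Under the hypotheses of (b), the sequence $w_k$ is bounded, and $\Phi=W_\infty$ on its compact set of cluster points. Cover that set by finitely many Łojasiewicz neighborhoods, and let $\kappa$ be the largest of their exponents. With $\delta_k=W_k-W_\infty$, inequalities (21) and (22) give a constant $c$ such that

$$\delta_k^\kappa\le c\|r_k\|\quad\text{for all large }k.$$

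If some $\delta_k$ vanishes, then $w_k$ is eventually constant by (18). Otherwise, concavity and (18) yield

$$
\delta_k^{1-\kappa}-\delta_{k+1}^{1-\kappa}\ge(1-\kappa)\,\delta_k^{-\kappa}\sigma\|r_k\|^2\ge\frac{(1-\kappa)\sigma}{c}\|r_k\|.
$$

So $\sum_k\|w_{k+1}-w_k\|<\infty$, and $w_k$ converges to a critical point of $\Phi$. This proves (b).

If $\Phi$ is strongly convex, take $\kappa=\frac12$. Then $\delta_{k+1}\le(1-\sigma/c^2)\delta_k$ for large $k$, and $\sigma\|r_k\|^2\le\delta_k$, so convergence is linear. The unique minimizer of $\Phi$ is fixed by $R$, so it equals $Ez$ for some $z$. Since $\Phi\circ E=2f$, this $z$ solves P1. This proves (c).

**Step 4: Sharpness.** Return to the original units and let $\ell<\rho\le\sqrt{\ell L}$. Take $N=2$, $n=1$ and $f_i(x)=h_ix^2/2$, with $h_1=-\ell$ and $h_2=\rho^2/\ell\le L$. Then $\Phi(x)=\frac12(h_1+h_2)\|x\|^2$ is strongly convex. The matrix $R$ swaps the two coordinates, so (7) gives

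$$
T^2=\frac{\rho-h_1}{\rho+h_1}\cdot\frac{\rho-h_2}{\rho+h_2}\,I=-I.
$$

Every nonzero orbit has period four. ∎

**Proof of Proposition 1.** We work in the original coordinates, where $R$ is orthogonal because $B=\rho I$. The map $\nabla F+\rho I$ is $(\rho-\ell)$-strongly monotone, so (6) gives

$$(\rho-\ell)\|x^{[1]}-Ez^{[0]}\|\le\|\nabla F(Ez^{[0]})+\lambda^{[0]}\|.$$

For $\rho\ge\ell+1$, the point $w_1$ therefore lies in a compact sublevel set $\Omega$ of $\Phi$ that does not depend on $\rho$. Let $L$ bound $\|\nabla^2F\|$ on a ball centered at the origin that contains the unit neighborhood of $\Omega$.

Suppose $w_k\in\Omega$, and put $s=w_{k+1}-w_k$. By (8),

$$\nabla F_{k+1}(w_{k+1})-\nabla F_{k+1}(w_k)+\rho s=-\nabla\Phi(w_k).$$

Hence $(\rho-\ell)\|s\|\le\max_\Omega\|\nabla\Phi\|$, and $\|s\|\le1$ for large $\rho$. It follows that $\|\nabla\Phi(w_k)\|\le(\rho+L)\|s\|$. The upper curvature bound for $F_k$ and the lower one for $F_{k+1}$ give

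$$
\Phi(w_{k+1})\le\Phi(w_k)-\Big(\rho-\frac{L+\ell}2\Big)\|s\|^2.
$$

For large $\rho$, all $w_k$ thus remain in $\Omega$. Since $\Phi$ is a polynomial, the Łojasiewicz argument of Step 3 applies with $\Phi(w_k)$ in place of $W_k$. ∎

## Appendix II. Proof of Theorem 2

For a symmetric matrix $H$ with $I+H\succ0$, write

$$C(H)=(I-H)(I+H)^{-1}=2(I+H)^{-1}-I.$$

**Lemma 2 (A Real Unstable Eigenvalue).** *Let $S$ be symmetric and orthogonal, with fixed subspace $\mathcal S\ne\{0\}$. Let $h$ be the minimum of $\xi^\top H\xi$ over unit vectors $\xi\in\mathcal S$. If $h=0$, then $SC(H)$ has the eigenvalue $1$. If $h<0$, it has a real eigenvalue greater than $1$.*

**Proof:** Let $\Pi=(I+S)/2$ and $A=I+H$, so that $C(H)-S=2(A^{-1}-\Pi)$. A minimizing vector $\xi$ satisfies $\Pi A\xi=(1+h)\xi$, and $1+h>0$. If $h=0$, then $(C(H)-S)A\xi=0$, which proves the first claim.

Let $h<0$. For $v=\eta+tA\xi$ with $\eta\in\mathcal S^\perp$ and $t\in\mathbb R$,

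$$
v^\top(A^{-1}-\Pi)v=\eta^\top A^{-1}\eta-h(1+h)t^2.
$$

This is positive unless $\eta=0$ and $t=0$. So $C(H)-S$ has at least $m+1$ positive eigenvalues, where $m=\dim\mathcal S^\perp$.

For large $\tau$, the matrix $C(H)-\tau S$ has exactly $m$ positive eigenvalues, and the rest are negative. By continuity, its $(m+1)$-th largest eigenvalue vanishes at some $\tau>1$. This $\tau$ is an eigenvalue of $SC(H)$. ∎

We now prove the theorem in normalized coordinates. The map $I+\nabla F$ is a $C^1$ diffeomorphism, so $T$ is $C^1$, with

$$
DT(x)=\big(I+\nabla^2F(Tx)\big)^{-1}R\,\big(I-\nabla^2F(x)\big).\tag{23}
$$

By Assumption 3, $T$ is a local diffeomorphism outside a closed null set. Preimages of null sets under $T$ are therefore null.

If $x^{[2k]}\to x$, then $T^2x=x$, and Lemma 1 gives $\nabla\Phi(x)=0$. Call a critical point *bad* if $\nabla^2\Phi$ has a negative eigenvalue there.

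**Step 1: Bad points are unstable.** At a bad point $x$, put $H=\nabla^2F(x)$ and $H'=R\nabla^2F(Rx)R$, so that $\nabla^2\Phi(x)=H+H'$. Since $Tx=Rx$, formula (23) shows that $M=D(T^2)(x)$ is similar to $C(H')C(H)$.

Apply Lemma 2 to $\operatorname{diag}(H,H')$, with $S$ the matrix that swaps the two blocks. It shows that

$$\begin{pmatrix}0&C(H')\\C(H)&0\end{pmatrix}$$

has an eigenvalue $\tau>1$. The square of this matrix is block diagonal, and both blocks have the spectrum of $M$. Hence $M$ has the eigenvalue $\tau^2>1$.

**Step 2: Orbits trapped near a bad point form a null set.** Split the space into the $M$-invariant subspaces $X_1$ and $X_2$ belonging to the eigenvalues of modulus at most one and greater than one. Choose $1<a<b$ and norms such that $\|Mv\|\le a\|v\|$ on $X_1$ and $\|Mv\|\ge b\|v\|$ on $X_2$. Use their maximum as the norm on $X_1\oplus X_2$.

On a small closed ball $U_x$ around $x$, the map $T^2-M$ is $\frac{b-a}2$-Lipschitz. Suppose two points of $U_x$ differ by $v=v_1+v_2$ with $\|v_2\|\ge\|v_1\|$. Their images under $T^2$ then differ by a vector $v'$ with

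$$\|v_2'\|\ge\tfrac{a+b}2\|v_2\|\ge\|v_1'\|.$$

Such a difference, if nonzero, grows geometrically while both orbits stay in $U_x$. Hence the closed set $Z_x$ of points whose $T^2$-orbit stays in $U_x$ meets each translate of $X_2$ at most once. By Fubini's theorem, $Z_x$ is null.

**Step 3: Conclusion.** Countably many interiors of the balls $U_x$ cover all bad points. A $T^2$-orbit converging to a bad point eventually enters one of the corresponding sets $Z_x$. The points $x^{[1]}$ for which this happens thus form a null set.

By (6), $x^{[1]}$ is obtained from the initialization by a surjective linear map followed by a diffeomorphism. The linear map remains surjective on the subspace $\sum_i\lambda_i^{[0]}=0$. The exceptional initializations are therefore null in both cases.

Finally, return to the original coordinates. If $\nabla^2\Phi(x)\succeq0$, the block diagonal matrix with blocks $\nabla^2f_i(z+d_i)+\nabla^2f_i(z-d_i)$ is positive semidefinite on $\mathcal D$. Since $\mathcal D$ has codimension $n$, this matrix has at most $n$ negative eigenvalues. ∎

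## Appendix III. Proofs of Theorems 3 and 4

For $x=Ez+d$ with $d\in\mathcal D$, we have

$$
x^\top(H+R^\top HR)x=2z^\top\Big(\sum_iH_i\Big)z+2\sum_id_i^\top H_id_i.\tag{24}
$$

So (13) is equivalent to $H+R^\top HR\succ0$.

**Proof of Theorem 3.** In normalized coordinates, $J$ is similar to $RC(H)$. If (13a) fails, Lemma 2 with $S=R$ gives a real eigenvalue of $J$ that is at least $1$. If (13b) fails, Lemma 2 with $S=-R$ gives a real eigenvalue that is at most $-1$. This proves necessity.

For the converse, consider the quadratic costs $\frac12\xi^\top H_i\xi$. For these costs $T=J$, and $\Phi$ is strongly convex by (24). Theorem 1(c) gives $J^kx\to0$ for every $x$, so the spectral radius of $J$ is below one. ∎

**Proof of Theorem 4.** *(c) implies (b).* Apply (c) to the quadratic costs $\frac12\xi^\top H_i\xi$. It gives $J^k\to0$.

*(b) implies (a).* By Theorem 3, $H$ is positive definite on $\mathcal D$. It is negative semidefinite on a subspace of dimension $\sum_i\nu_i$. These two subspaces meet only at the origin, and $\mathcal D$ has codimension $n$. Hence $\sum_i\nu_i\le n$.

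*(a) implies (c).* Choose $U_i\in\mathbb R^{n\times\nu_i}$ with $H_i+U_iU_i^\top\succ0$. Sufficiently long orthogonal eigenvectors for the non-positive eigenvalues of $H_i$ serve as its columns. This condition is open, and $\sum_i\nu_i\le n$. After a small perturbation, we may therefore assume that $U=[U_1\ \cdots\ U_N]$ has linearly independent columns.

Choose $\mu>0$ with $H_i+U_iU_i^\top\succeq\mu I$ for all $i$, and $\gamma>0$ with $\|Uv\|\ge\gamma\|v\|$ for all $v$. Set

$$
B_i=\tau\big(U_iU_i^\top+\varepsilon I\big),\qquad0<\varepsilon<\gamma\sqrt{\mu/N},\quad\tau>0.\tag{25}
$$

For $d\in\mathcal D$, we have $\sum_iU_i(U_i^\top d_i)=-\varepsilon\sum_id_i$. Hence $\gamma^2\sum_i\|U_i^\top d_i\|^2\le\varepsilon^2N\|d\|^2$, and

$$
\sum_id_i^\top H_id_i\ge\mu\|d\|^2-\sum_i\|U_i^\top d_i\|^2\ge\Big(\mu-\frac{\varepsilon^2N}{\gamma^2}\Big)\|d\|^2.
$$

So (13b) holds for every $\tau$.

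Take $\tau\varepsilon>L$. The costs in (c) have curvature in $[-L,L]$, so (10) holds. They also satisfy $\nabla^2\Phi\succeq H+R^\top HR\succ0$ everywhere. Theorem 1(c) completes the proof. ∎

## Appendix IV. Proof of Theorem 5

Let $z^{[k]}$ denote the exact average in (14). Replacing it by $\hat z_i^{[k]}$ adds $2(\hat z_i^{[k]}-z^{[k]})$ to the $i$-th block of the right-hand side of (7). In the normalized notation of Appendix I, recursion (9) becomes

$$
w_{k+1}=w_k-r_k+e_k,\qquad\|e_k\|\le\epsilon:=4\sqrt{\rho Nn}\,\Delta.
$$

Keep the definitions of $r_k$, $s_k$, $y_k$ and $W_k$, and put $\hat W_k=W_k+p_k^\top e_k$. Below, $c$ denotes constants depending only on the normalized $\ell$ and $L$.

Now $w_{k+2}-w_k=s_k+\eta_k$, where $\eta_k=e_k+e_{k+1}$. Inequality (17) holds with $s_k+\eta_k$ in place of $s_k$. Since

$$\tfrac12(p_k+p_{k+2})=p_k+\tfrac12y_k=-p_{k+1}-\tfrac12s_k,$$

the additional terms come from

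$$
\begin{aligned}
\tfrac12(p_k+p_{k+2})^\top\eta_k&=p_k^\top e_k-p_{k+1}^\top e_{k+1}+\tfrac12y_k^\top e_k-\tfrac12s_k^\top e_{k+1},\\
q(s_k+\eta_k,y_k)-q(s_k,y_k)&=2\ell L\,s_k^\top\eta_k+\ell L\|\eta_k\|^2+(L-\ell)\,y_k^\top\eta_k.
\end{aligned}
$$

The terms containing $p_k$ and $p_{k+1}$ are absorbed by $\hat W_k$ and $\hat W_{k+1}$. The rest is at most $c\epsilon(\|r_k\|+\|r_{k+1}\|+\epsilon)$. By Young's inequality, (18) is replaced by

$$
\hat W_{k+1}\le\hat W_k-\tfrac\sigma2\|r_k\|^2+c\epsilon^2.\tag{26}
$$

For the lower bound, keep $\bar w_k=w_{k+1}+tr_k$, so that now $\bar w_k-w_k=(t-1)r_k+e_k$. The computation leading to (20) gives

$$
\inf\Phi\le\hat W_k-\sigma\|r_k\|^2+L\epsilon\|r_k\|+\tfrac L2\epsilon^2\le\hat W_k+c\epsilon^2.\tag{27}
$$

Summing (26) and using (27),

$$
\frac\sigma2\sum_{k=1}^K\|r_k\|^2\le\hat W_1-\inf\Phi+cK\epsilon^2.
$$

Finally, $\|w_{k+1}-w_k\|\le\|r_k\|+\epsilon$ and $\|\nabla\Phi(w_k)\|\le(1+L)\|r_k\|+L\epsilon$. Returning to the original coordinates proves (15). ∎
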